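\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{assume}{\bf Assumption}
\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newenvironment{proof}{\par{\it Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Tight Limits of Uniform Rewards in Large Markets for AIGC-Empowered Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the IMFL-AIGC mechanism of Huang et al., a federated learning server announces one quality-discounted reward, trains with every client who accepts, and bears a cost governed by their average gradient error. We determine how far the choice of this reward can be improved. We work in the limit of many i.i.d.\ clients with equal data sizes, whose computing costs are independent of quality and have a power-law density near zero. Suppose that gradient errors vary by a factor of at most $H$. No dominant-strategy truthful auction for the uniform reward, with the number of rounds fixed before bidding, improves on a posted reward, even if it knows every client's quality. Its worst-case cost ratio to complete information is $\sqrt{H/(4\ln 2)}+O(1)$. If clients are price takers, an ascending reward lowers this ratio to $(1+o(1))\ln H/(2\pi)$, and no ascending rule does better, including in the constant. The proofs rest on a sharp prophet inequality for minimizing a running average. For every quality distribution, the posted, ascending and complete-information costs are, up to absolute constants, proportional to the expected arithmetic mean, geometric mean and minimum of two entrants' errors.
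\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) depends on clients who must be paid for their computation and whose data differ in quality. Artificial intelligence-generated content (AIGC) gives them a further choice, since a client can buy synthetic samples to repair a skewed dataset. Huang, Wu, Li and Chen \cite{huang} proposed a simple mechanism for this setting. The server publishes a uniform reward, each client's pay is discounted by its quality, and each client decides whether to join and whether to synthesize. They optimize the reward with complete and with incomplete information, and observe numerically that the gap between the two costs narrows as the candidate pool grows.

This leaves three questions. First, does the gap disappear in a large market? Second, can a server that lacks information close it by running an auction, or by adjusting the reward as clients respond? Third, how well can even a fully informed server do with a uniform reward?

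Two features of this mechanism determine the answers. A uniform reward recruits a \emph{prefix} of the clients in order of entry threshold, and the accuracy term of the server's cost is the \emph{average} error of that prefix. Choosing the reward therefore means choosing $n$ in a running average $S_n/n$. An informed server sees the whole sequence, while a server that raises the reward gradually faces the stopping problem of Chow and Robbins \cite{chow} with minimization as the goal. For maximizing a nonnegative average, foresight is worth a factor of at most $2$ \cite{hill}. We show that no constant suffices for minimization, and we find the exact growth.

Our results on the server's cost concern the limit of many i.i.d.\ clients with equal data sizes, under Assumption~\ref{as} on their costs. Let $X_1,X_2\in[1,H]$ be the normalized errors of two independent early entrants. The contributions are as follows.
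\begin{itemize}
\item \textit{A lower bound under complete information}. The normalized cost of the best uniform reward lies between $\ln2$ and $\pi$ times $\E\min(X_1,X_2)$, and $\ln2$ is optimal (Theorems~\ref{limit} and \ref{complete}). Full knowledge of an unlimited pool is worth about as much as choosing the better of two entrants.
\item \textit{An impossibility result for truthful auctions}. Consider dominant-strategy truthful rules that set the uniform reward for a number of rounds fixed before bidding. None has a smaller limiting cost than the posted reward, which costs $\E X_1$. This holds even when all qualities are public (Theorem~\ref{truth}).
\item \textit{Matching bounds for ascending rewards}. With price-taking clients, the best ascending reward costs $\E\sqrt{X_1X_2}$ up to absolute constants. An explicit rule attains this (Theorem~\ref{clock}).
\item \textit{The exact price of information asymmetry}. The worst-case ratio to complete information is $\sqrt{H/(4\ln2)}+O(1)$ for posted rewards and truthful auctions, and $(1+o(1))\ln H/(2\pi)$ for ascending rewards (Theorem~\ref{price}).
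\end{itemize}

\section{System Model}
We recall the model of \cite{huang}, define the information scenarios, and reduce the large market to a problem about running averages.

\subsection{Clients' Attributes and Utilities}
There are $K$ clients. Each holds $d$ samples, as in the comparison of information scenarios in \cite[Sec.~V-D]{huang}. Client $k$ has unit computing cost $s_k$ and gradient divergence $\lambda_k\in[0,\lambda)$, where smaller values mean better data. Synthesis replaces $\lambda_k$ by $\theta\lambda_k$ at unit cost $\delta\lambda_k$, with $0<\theta<1$ and $\delta\ge0$. Under reward $r$, the utilities per round with local and with AIGC-enhanced data are
\begin{equation}
d\Big[r\Big(1-\frac{\lambda_k}{\lambda}\Big)-s_k\Big]
\qquad\text{and}\qquad
d\Big[r\Big(1-\frac{\theta\lambda_k}{\lambda}\Big)-s_k-\delta\lambda_k\Big].
\end{equation}
The terms containing $r$ are the payments. A participant synthesizes when $r\ge r_A=\lambda\delta/(1-\theta)$. The larger utility is strictly increasing in $r$, and we call its zero the \emph{entry threshold} $\zeta_k$. The clients who accept $r$ form the set $\N_r=\{k:\zeta_k\le r\}$.

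\begin{assume}\label{as}
The pairs $(s_k,\lambda_k)$ are i.i.d., and $s_k$ is independent of $\lambda_k$. The law of $\lambda_k$ is arbitrary. The cost $s_k>0$ has a density with $u(s)\sim cs^{\alpha-1}$ as $s\downarrow0$, for some $c,\alpha>0$. Both laws are known to the server. They and all other parameters stay fixed as $K\to\infty$.
\end{assume}
All three pairs of distributions tested in \cite[Sec.~V-C]{huang} satisfy this assumption.

\subsection{Server's Cost}
Let $\chi_0=\psi/\sqrt B>0$ be the sampling error at noise level $\psi$ and batch size $B$. A participant's gradient error is $\chi_0+\lambda_k$, or $\chi_0+\theta\lambda_k$ after synthesis. Let $\Lambda(\N)$ be the average error of the participants $\N$, and let $R$ be their total payment per round. For $T$ rounds of $h$ local steps, the cost in \cite{huang} is
\begin{equation}\label{cost}
\C=\gamma_1\big[\phi^{hT}\Theta+(1-\phi^{hT})\kappa_1\Lambda(\N)\big]+\gamma_2TR ,
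\end{equation}
where $0<\phi<1$ and $\gamma_1,\gamma_2,\kappa_1>0$. As there, training improves on the initial model and an empty federation is penalized. Specifically, $\Theta\ge\kappa_1(\chi_0+\lambda)$, and $\Lambda(\emptyset)$ is a finite constant of at least $\chi_0+\lambda$. We take \eqref{cost} as the objective and evaluate its exact expectation, without the estimates used in \cite[Sec.~IV-B]{huang}.

\subsection{Information Scenarios}
We write $\C_K^{\rm com}$, $\C_K^{\rm post}$, $\C_K^{\rm tr}$ and $\C_K^{\rm asc}$ for the infimum of $\E\C$ in the following scenarios. The first two are those of \cite{huang}.
\begin{itemize}
\item \emph{Complete information.} The server chooses $(T,r)$ knowing all attributes, and trains with $\N_r$.
\item \emph{Posted reward.} The server chooses $(T,r)$ knowing only the distributions, and trains with $\N_r$.
\item \emph{Truthful auction.} The server knows every $\lambda_k$ and fixes $T$. A measurable rule then maps reported costs to a reward $r$ and a set $\N$ with $\{k:\zeta_k<r\}\subseteq\N\subseteq\N_r$, where thresholds are computed from the reports. Clients outside $\N$ get utility zero. Truthful reporting must be a dominant strategy. Lotteries over such rules are allowed.
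\item \emph{Ascending reward.} The server raises $r$ continuously from zero and cannot lower it. Clients are price takers: client $k$ comes forward at $r=\zeta_k$, and its attributes are then observed. The server stops when it wishes, chooses $T$, and trains with $\N_r$.
\end{itemize}

\subsection{The Large-Market Limit}
Put $\vartheta=1$ if $\delta>0$ and $\vartheta=\theta$ if $\delta=0$, and define
\begin{equation}
w_k=1-\vartheta\lambda_k/\lambda,\qquad H=1+\vartheta\lambda/\chi_0,\qquad c_0=\gamma_1\kappa_1\chi_0 .
\end{equation}
If $r<r_A$, or if $\delta=0$, then client $k$ accepts exactly when $s_k\le rw_k$, and its error is $\chi_0+\vartheta\lambda_k$. Define the \emph{entrant error} $X\in[1,H)$ by
\begin{equation}\label{tilt}
\E f(X)=\E\big[w_k^\alpha f(1+\vartheta\lambda_k/\chi_0)\big]\big/\E\big[w_k^\alpha\big]
\quad\text{for all bounded measurable } f.
\end{equation}
Table~\ref{notation} defines the quantities that we study. They make sense for any bounded $X\ge0$, and $M\le V\le\E X$. We twice use Doob's $L^2$ inequality for sample means: for i.i.d.\ $U_i\ge0$,
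\begin{equation}\label{doob}
\E\sup_n\,(U_1+\dots+U_n)/n\le2\sqrt{\E U_1^2}.
\end{equation}

\begin{table}[h]
\renewcommand{\arraystretch}{1.4}
\caption{Key notation. Here $X_1,X_2,\dots$ are independent copies of $X$.}\label{notation}
\centering
\begin{tabular}{c|l}
\hline
Symbol & Definition\\\hline
$S_n$, $Z_n$ & Sum and maximum of $X_1,\dots,X_n$, with $S_0=0$ and $Z_0=-1$\\
$I$, $M$ & $I=\inf_{n\ge1}S_n/n$ and $M=\E I$\\
$V$ & Infimum of $\E[S_\tau/\tau]$ over bounded stopping times $\tau\ge1$\\
$p(x)$ & $\PP(X>x)$\\
$m$ & $\E\min(X_1,X_2)=\int_0^\infty p(x)^2\,dx$\\
$a$ & $\E\sqrt X=\int_0^\infty p(x)/(2\sqrt x)\,dx$, so that $a^2=\E\sqrt{X_1X_2}\ge m$\\
$\ell(t)$, $\Phi(t)$ & $\ell(t)=\int_0^\infty e^{-tx}p(x)\,dx$ and $\Phi(t)=t\ell(t)=1-\E e^{-tX}$\\\hline
\end{tabular}
\end{table}

Order the thresholds as $\zeta_{(1)}<\dots<\zeta_{(K)}$; ties have probability zero. Let $Y_i$ be the value of $1+\vartheta\lambda_k/\chi_0$ for the $i$th client in this order.

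\begin{prop}\label{couple}
Under Assumption~\ref{as}, for every $\epsilon\in(0,1)$ and all sufficiently small fixed $z>0$, the following hold.
\begin{enumerate}
\item[(i)] There are variables $X_i\sim X$ and $\xi_i\sim{\rm Bernoulli}(\epsilon)$, $i\ge1$, which keep these laws given all thresholds. Given the thresholds, the triples $(Y_i,X_i,\xi_i)$ are independent over $i$ (with $Y_i$ omitted for $i>K$). Moreover, $X_i=Y_i$ whenever $\zeta_{(i)}\le z$ and $\xi_i=0$.
\item[(ii)] Put $\widetilde\C=\Lambda(\N)/\chi_0$ if $r\le z$ and $\N\ne\emptyset$, and $\widetilde\C=H$ otherwise. In all four scenarios, $\E\C/c_0\ge\E\widetilde\C-o(1)$ as $K\to\infty$, uniformly over the server's strategies.
\end{enumerate}
For fixed $n$, the vector $(Y_1,\dots,Y_n)$ converges in total variation to $(X_1,\dots,X_n)$.
\end{prop}
\begin{proof}
Take $z<r_A$ if $\delta>0$. Given $\zeta_k=y\le z$, the law of $\lambda_k$ is its prior reweighted by $w_ku(yw_k)$. As $y\downarrow0$, this weight is $(1+o(1))cy^{\alpha-1}w_k^\alpha$, uniformly in $w_k\in(0,1]$. For small $z$, the conditional law of each $Y_i$ with $\zeta_{(i)}\le z$ is therefore within $\epsilon$ of \eqref{tilt} in total variation. The $Y_i$ are independent given the thresholds. Couple each such $Y_i$ separately with $X_i$, enlarge the disagreement event to probability $\epsilon$, and use fresh variables for the other indices. This proves (i). The last assertion follows because $\zeta_{(n)}\to0$ in probability.

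For (ii), the first term of \eqref{cost} is at least $c_0\min\{\Lambda(\N)/\chi_0,H\}$. Payments are nondecreasing in $r$, and the total payment at $r=z$ tends to infinity in probability. With probability $1-o(1)$, every choice $r>z$ thus costs at least $c_0H$. On that event $\C\ge c_0\widetilde\C$, and $\widetilde\C\le H$ always.
\end{proof}

\begin{thm}\label{limit}
\textit{Under Assumption~\ref{as}, as $K\to\infty$,}
\[
\C_K^{\rm com}\to c_0M,\qquad \C_K^{\rm asc}\to c_0V,\qquad \C_K^{\rm post}\to c_0\E X .
\]
\end{thm}
\begin{proof}
For the upper bounds, take $T=\lceil\ln K\rceil$ and cap the reward at $z_K=(\ln K/K)^{1/\alpha}$. The size of $\N_{z_K}$ is binomial with mean of order $\ln K$. Hence the expected total payment is $O(z_K\ln^2K)\to0$. Also $\phi^{hT}\to0$, and $\PP(\zeta_{(n)}\le z_K)\to1$ for fixed $n$. Posting $z_K$ gives limiting cost $c_0\E X$. Choosing the best of the first $n$ prefixes gives $c_0\E\min_{j\le n}S_j/j$. Applying a bounded stopping rule $\tau$ to $Y_1,Y_2,\dots$ gives $c_0\E[S_\tau/\tau]$. Now let $n\to\infty$ and optimize over $\tau$.

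For the lower bounds, use Proposition~\ref{couple}. Put $\tau=\max\{1,|\N_{\min(r,z)}|\}$ and $\Xi=\sup_n(\xi_1+\dots+\xi_n)/n$. Then $\widetilde\C\ge S_\tau/\tau-H\Xi$, and $\E\Xi\le2\sqrt\epsilon$ by \eqref{doob}. We always have $S_\tau/\tau\ge I$. For a posted reward, $\tau$ is independent of $(X_i)$, so $\E[S_\tau/\tau]=\E X$.

For an ascending reward, the event $\{\tau\le n\}$ is determined by the thresholds, the server's random choices and the first $n$ triples. All of these are independent of $X_{n+1},X_{n+2},\dots$. By backward induction up to the horizon $K$, such extra information does not lower the stopping value. Thus $\E[S_\tau/\tau]\ge V$. Let $K\to\infty$ and then $\epsilon\to0$.
\end{proof}

\noindent\textbf{Remark} 1: In a large market, payments vanish and the remaining cost comes from selection. With any fixed positive synthesis price, the limits are those of a market without AIGC. Free synthesis changes the law of $X$; see Section~\ref{free}.

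\section{Complete Information Scenario}
In this section we bound $M$. We start from the classical exponential martingale estimates of ruin theory \cite{asmussen}, whose short proof we include.

\subsection{Tail Bounds for the Best Prefix}
\begin{prop}\label{ruin}
Let $X\ge0$ be bounded, and put $y(t)=-t^{-1}\ln(1-\Phi(t))$ for $t>0$. Then
\begin{equation}\label{tail}
\PP(I\ge y)\ge\E\big(1-e^{-t(X-y)}\big)_+\qquad\text{for }0\le y\le y(t).
\end{equation}
If $X$ is not constant, then also
\begin{equation}\label{Mup}
M\le\frac12\int_0^\infty\ell(t)^2\big(1+\Phi(t)\big)\,dt .
\end{equation}
\end{prop}
\begin{proof}
For $y\le y(t)$, the process $W_n=e^{-t(S_n-ny)}$ is a nonnegative supermartingale. We have $I<y$ exactly when some $W_n$ exceeds $1$. Given $X_1$, this has probability at most $\min(1,W_1)$, which proves \eqref{tail}.

Now let $X$ be nonconstant and take $y=y(t)$. Then $W_n$ is a martingale of mean $1$. It tends to zero because $y(t)<\E X$. Stopped when it first exceeds $1$, it is bounded by $e^{ty}$. Hence $1\le e^{ty}\PP(I<y)$, that is, $\PP(I\ge y(t))\le\Phi(t)$.

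The function $y(t)$ decreases continuously from $\E X$ to $y(\infty)=\operatorname{ess\,inf}X$, and $I\le\E X$ almost surely. So $I$ is stochastically dominated by $y(\omega)$, where $\omega\in(0,\infty]$ has distribution function $\Phi$. An atom of $\omega$ at infinity occurs only if $\PP(X=0)>0$, and then it contributes zero. Put
\[
\Psi(x)=-\int_0^x\ln(1-s)\,ds=\sum_{j\ge2}\frac{x^j}{j(j-1)}\le\frac{x^2+x^3}{2}\qquad(0\le x\le1).
\]
By Tonelli's theorem, $M\le\int t^{-1}\,d\Psi(\Phi(t))=\int\Psi(\Phi(t))\,t^{-2}dt$. This gives \eqref{Mup}.
\end{proof}

\subsection{The Server's Optimal Cost}
\begin{thm}\label{complete}
\textit{For every bounded $X\ge0$,}
\[
\ln2\cdot\E\min(X_1,X_2)\;\le\;\E\inf_nS_n/n\;\le\;\pi\,\E\min(X_1,X_2).
\]
\textit{The constant $\ln2$ cannot be increased.}
\end{thm}
\begin{proof}
First let $X\sim{\rm Bernoulli}(q)$ with $0<q<1$. For $x\in(0,1)$ put
\[
t_0=\ln\Big(1+\frac{qx}{1-q}\Big),\qquad t_1=\ln\Big(1+\frac{x}{1-x}\Big),\qquad t=t_0+t_1,\qquad y=\frac{t_0}{t}.
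\]
Then $\E e^{-t(X-y)}=(1-q)e^{t_0}+qe^{-t_1}=1$. Thus \eqref{tail} gives $\PP(I\ge y)\ge q(1-e^{-t_1})=qx$. The inequality $1/\ln(1+s)\le1/s+1/2$, valid for $s>0$, gives
\[
\frac1{t_0}+\frac1{t_1}\le\frac{1-q}{qx}+\frac{1-x}{x}+1=\frac1{qx}.
\]
Hence $y\ge qf_0(x)$, where $f_0(x)=x/t_1=\int_0^1(1-x)^s\,ds$ decreases from $1$ to $0$. Integrating the bound $\PP(I\ge qf_0(x))\ge qx$ yields
\begin{equation}\label{bern}
M\ge q^2\int_0^1f_0(x)\,dx=q^2\int_0^1\frac{ds}{1+s}=q^2\ln2 .
\end{equation}
The bound $M\ge q^2\ln2$ is trivial for $q\in\{0,1\}$.

For general $X$, write $X_i=\int_0^\infty\one\{X_i>x\}\,dx$. Then
\[
I\ge\int_0^\infty\inf_n\frac1n\sum_{i\le n}\one\{X_i>x\}\,dx .
\]
Applying \eqref{bern} at each level $x$ gives $M\ge\ln2\int p^2=m\ln2$.

The upper bound is trivial for constant $X$. Otherwise, \eqref{Mup} and Hilbert's integral inequality \cite{hardy} give
\[
M\le\int_0^\infty\ell(t)^2dt=\iint\frac{p(x)p(x')}{x+x'}\,dx\,dx'\le\pi\int_0^\infty p(x)^2dx .
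\]
Finally, for ${\rm Bernoulli}(q)$ we have $\Phi(t)=q(1-e^{-t})$. Since $\int_0^\infty(1-e^{-t})^2t^{-2}dt=2\ln2$, inequality \eqref{Mup} gives
\begin{equation}\label{bernup}
M\le(1+q)\,q^2\ln2 .
\end{equation}
Here $m=q^2$, so letting $q\to0$ proves optimality.
\end{proof}

\noindent\textbf{Remark} 2: By Theorem~\ref{limit}, the lower bound applies to Algorithm~1 of \cite{huang} and to every other way of choosing $(T,r)$. It relies on all accepting clients being aggregated. A server allowed to reject clients by quality could keep only the best of many early entrants, and would approach $c_0\operatorname{ess\,inf}X$.

\medskip
The sharp constant for ascending rewards needs a second lower bound on $M$, suited to errors spread over many scales.

\begin{prop}\label{scales}
If $1\le X\le H$, then $a\le\sqrt{M\ln H/(2\pi)}+4\sqrt{m/\pi}$.
\end{prop}
\begin{proof}
Put $f(y)=(y-\sqrt{my})_+$. Since $\ell(t)\le y(t)$, we may take $y=\ell(t)$ in \eqref{tail}. By Cauchy--Schwarz,
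\[
\PP(I\ge y)\ge t\int_y^\infty e^{-t(x-y)}p(x)\,dx\ge t\Big(\ell(t)-\int_0^yp(x)\,dx\Big)\ge t\big(y-\sqrt{my}\big).
\]
The map $\ell$ is a decreasing bijection from $(0,\infty)$ to $(0,\E X)$, and $0\le f'\le1$ almost everywhere. Therefore
\begin{equation}\label{L2}
M\ge\int_0^{\E X}\ell^{-1}(y)f(y)\,dy=\int_0^\infty\!\!\int_0^{\ell(t)}f(y)\,dy\,dt\ge\frac12\int_0^\infty f(\ell(t))^2\,dt .
\end{equation}

Tonelli's theorem gives $2\sqrt\pi\,a=\int_0^\infty\ell(t)t^{-1/2}dt$. We split this integral at $1/H$ and $1/m$, noting that $1\le m\le H$. The range $t<1/H$ contributes at most $2\sqrt m$, because $\ell\le\E X\le\sqrt{mH}$. The range $t>1/m$ contributes at most $2\sqrt m$, because $\ell\le1/t$.

In the middle range, Cauchy--Schwarz gives $\ell(t)\le\sqrt{m/t}$, and so
\[
\ell\le f(\ell)+\sqrt{m\ell}\le f(\ell)+m^{3/4}t^{-1/4}.
\]
The last term contributes at most $4\sqrt m$. By \eqref{L2} and Cauchy--Schwarz, $f(\ell)$ contributes at most $\sqrt{2M\ln H}$. In total, $2\sqrt\pi\,a\le\sqrt{2M\ln H}+8\sqrt m$.
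\end{proof}

\section{Incomplete Information Scenario}
We first rule out any gain from truthful auctions. We then determine the gain from an ascending reward, and compare both with complete information.

\subsection{Truthful Auctions}
\begin{thm}\label{truth}
\textit{Under Assumption~\ref{as}, $\C_K^{\rm tr}\to c_0\E X$ as $K\to\infty$. Thus the best posted reward is asymptotically optimal among truthful auctions for a uniform reward.}
\end{thm}
\begin{proof}
A posted reward is a truthful auction, so only the lower bound needs proof. Take $\epsilon$ and $z$ as in Proposition~\ref{couple}. Condition on all qualities and on the server's lottery.

We begin with the standard threshold property of truthful rules \cite{myerson}. Fix the other clients' reports, and suppose that some report gets client $k$ admitted at reward $r$. Every report that gets it admitted gives the same reward, since otherwise the type receiving less would imitate the other. Every type with $\zeta_k<r$ is admitted, since otherwise it would gain by imitation. As $\zeta_k$ has no atoms, it follows that $\N$ almost surely equals $\mathcal W=\{k:\zeta_k<r\}$.

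Fix a nonempty set $A$ and the costs outside $A$. Suppose that some costs in $A$ produce $\mathcal W=A$ at reward $r$. Change these costs one at a time to any values with $\zeta_k<r$. By the threshold property, the reward remains $r$, and hence $\mathcal W$ remains $A$. Two such rewards $r\le r'$ must be equal, because the profile giving $r$ can be reached in this way from the profile giving $r'$. So the costs in $A$ that produce $\mathcal W=A$ form exactly the product set $\{\zeta_k<r\text{ for all }k\in A\}$, where $r$ is determined by the costs outside $A$.

Condition further on $\mathcal W=A$ and on those outside costs, and suppose $r\le z$. The costs $s_k$, $k\in A$, are now independent, each with its prior restricted to $(0,rw_k)$. If $z$ is small enough, Assumption~\ref{as} shows that each $(\zeta_k/r)^\alpha$ has a density on $(0,1)$ with values in $[1-\epsilon,1+\epsilon]$. A given $k\in A$ therefore has the lowest threshold with probability at most
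\[
\int_0^1(1+\epsilon)\big(1-(1-\epsilon)x\big)^{|A|-1}dx\le\frac{1+\epsilon}{(1-\epsilon)|A|}.
\]
The client with the lowest threshold in the whole market belongs to $A$. Hence the conditional mean of $Y_1$ is at most $\frac{1+\epsilon}{1-\epsilon}\widetilde\C$. If $r>z$ or $\mathcal W=\emptyset$, then $Y_1\le H=\widetilde\C$. Averaging gives $\E\widetilde\C\ge\frac{1-\epsilon}{1+\epsilon}\E Y_1$. Since $\E Y_1\to\E X$, Proposition~\ref{couple}(ii) completes the proof on letting $\epsilon\to0$.
\end{proof}

\noindent\textbf{Remark} 3: To secure a good average, the server must react to the order in which the winners enter. Truthfulness makes the reward independent of that order.

\subsection{Ascending Rewards}
After a bad client enters, the server wants more entrants to dilute it, but each new entrant may be worse. Algorithm~\ref{alg} balances these effects by setting a target federation size from the worst error seen so far. For bounded $X\ge0$ with $m>0$, define
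\begin{equation}\label{rule}
g(x)=\sqrt m+\E\big[\sqrt X;\,X\ge x\big],\qquad b(x)=1+\big\lfloor\sqrt x/g(x)\big\rfloor .
\end{equation}

\begin{algorithm}[h]
\caption{Ascending uniform reward}\label{alg}
\begin{algorithmic}[1]
\Require The number of candidates $K$ and the function $b$ in \eqref{rule}.
\State Raise $r$ from $0$, stopping at the latest at $(\ln K/K)^{1/\alpha}$.
\State When the $n$th client enters, stop if $n\ge b(\max_{i\le n}Y_i)$.
\State \textbf{return} the current $r$ and $T=\lceil\ln K\rceil$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{clock}
\textit{For every bounded $X\ge0$ that is not almost surely zero,}
\begin{equation}\label{Vbounds}
\frac{a^2}{30}\le V\le4a^2
\qquad\text{\textit{and}}\qquad
a-8(mV)^{1/4}\le\sqrt V\le a+\sqrt m .
\end{equation}
\textit{The stopping rule of Algorithm~\ref{alg} satisfies both upper bounds.}
\end{thm}
\begin{proof}
\emph{Upper bounds.} Let $\tau=\min\{n\ge1:n\ge b(Z_n)\}$. The function $b$ is nondecreasing, and is bounded by some $b_*$ on the range of $X$. So $\tau\le b_*$ and
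\begin{equation}\label{charge}
S_\tau/\tau\le\sum_{i\le\tau}X_i/b(Z_i).
\end{equation}
Call $i\le\tau$ a \emph{record} if $X_i>Z_{i-1}$, and put $N(x)=\E\sum_{i\le\tau}\one\{Z_{i-1}<x\}$. Since $X_i$ is independent of $(\one\{i\le\tau\},Z_{i-1})$, every measurable $f\ge0$ satisfies
\begin{equation}\label{records}
\E\sum_{\text{records }i}f(X_i)=\E[f(X)N(X)].
\end{equation}
An index $2\le j\le\tau$ with $Z_{j-1}=x$ satisfies $j\le b(x)$. Each record of value $x$ is thus followed by at most $b(x)-1$ such indices. By \eqref{records},
\[
N\le1+\mathcal JN,\qquad\text{where }(\mathcal Jf)(x)=\E\big[(b(X)-1)f(X);\,X<x\big].
\]
Put $g_0=a+\sqrt m$ and $\widehat N=g_0/g$. Since $b(x)-1\le\sqrt x/g(x)$,
\[
1+(\mathcal J\widehat N)(x)\le1+g_0\,\E\Big[\frac{\sqrt X}{g(X)^2};\,X<x\Big]\le1+g_0\int_{g(x)}^{g_0}\frac{dy}{y^2}=\widehat N(x).
\]
The second inequality also holds with atoms, because $g$ takes the upper value at each jump. Hence $N-\widehat N\le\mathcal J^n(N-\widehat N)$ for all $n$. The sup-norm of the operator $\mathcal J^n$ is at most $b_*^n\,\PP(X_1<\dots<X_n)\le b_*^n/n!$. We conclude that
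\begin{equation}\label{exposure}
N(x)\le g_0/g(x)\le g_0/\sqrt m .
\end{equation}

Since $b(x)\ge\sqrt x/g(x)$, the records contribute $\E[XN(X)/b(X)]\le g_0a$ to the expectation of the right side of \eqref{charge}. Given the past, an index $2\le j\le\tau$ with $Z_{j-1}=x$ has expected non-record contribution $\E[X;X\le x]/b(x)\le\E\min(X,x)/b(x)$. There are fewer than $b(x)$ such indices per record. By \eqref{records} and \eqref{exposure}, the non-records contribute at most
\[
\E\big[N(X_1)\min(X_1,X_2)\big]\le g_0\sqrt m .
\]
In total, $\E[S_\tau/\tau]\le(a+\sqrt m)^2\le4a^2$.

\medskip
\emph{Lower bounds.} Let $\tau$ be any bounded stopping time, and put $v=\E[S_\tau/\tau]$ and $Z=Z_\tau$. For $x\ge0$ define
\[
\sigma_x=\inf\{i\ge1:X_i>x\},\qquad\Gamma(x)=\E\min(\tau,\sigma_x),\qquad P(x)=\PP(Z>x).
\]
The function $\Gamma$ is nondecreasing and at least $1$. Summing over the position of the first value above $x$, and using the monotonicity of $p$, gives
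\begin{equation}\label{wald}
P(x)=p(x)\Gamma(x)\qquad\text{and}\qquad xp(x)^2\le m .
\end{equation}

\emph{Step 1: a large error cannot be diluted cheaply.} We claim that
\begin{equation}\label{dilute}
x\,p(x)P(x)\le4v .
\end{equation}
Assume $p(x)>0$. Let $J$ count the indices $i\le\tau$ with $X_i>x$. Let $D_1,D_2,\dots$ be the gaps between successive such values in the infinite sequence, starting at $\sigma_x$. The gaps are i.i.d.\ geometric with $\E D_1^2\le2/p(x)^2$, and they are independent of the event $\{J\ge1\}=\{\sigma_x\le\tau\}$. On this event $\tau<\sigma_x+D_1+\dots+D_J$. By \eqref{doob} and \eqref{wald},
\[
\E[\tau/J;\,J\ge1]\le\E[\sigma_x;\,\sigma_x\le\tau]+P(x)\,\E\sup_n\frac{D_1+\dots+D_n}{n}\le\Gamma(x)+\frac{3P(x)}{p(x)}=\frac{4P(x)}{p(x)} .
\]
Cauchy--Schwarz gives $P(x)^2\le\E[J/\tau]\cdot4P(x)/p(x)$. Since $v\ge x\,\E[J/\tau]$, this proves \eqref{dilute}.

\emph{Step 2: a decomposition of $a$.} For $y\ge1$ let $x_y=\sup\{x\ge0:\Gamma(x)\le y\}$, with $\sup\emptyset=0$. By \eqref{wald},
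\[
a=\E\int_0^Z\frac{dx}{2\sqrt x\,\Gamma(x)}
=\E\int_1^\infty\!\!\int_0^Z\frac{\one\{\Gamma(x)\le y\}}{2\sqrt x}\,dx\,\frac{dy}{y^2}
=\E\int_1^\infty\frac{\sqrt{\min(Z,x_y)}}{y^2}\,dy .
\]
If $y<\Gamma(Z)$, then $x_y\le Z$. Splitting at $y=\Gamma(Z)$ therefore gives $a\le Q_1+Q_2$, where
\[
Q_1=\E\frac{\sqrt Z}{\Gamma(Z)},\qquad Q_2=\int_1^\infty\frac{\sqrt{x_y}\;\PP(Z\ge x_y)}{y^2}\,dy .
\]
The last integrand is taken to be zero when $x_y=\infty$.

\emph{Step 3: bounding $Q_2$.} For $x<x_y$ we have $\Gamma(x)\le y$. Thus \eqref{wald} and \eqref{dilute} give $\sqrt x\,P(x)\le\min\{\sqrt m\,y,\,2\sqrt{vy}\}$. Let $x\uparrow x_y$ and integrate over $y$. Using the second bound, and then the geometric mean of the two, we obtain
\begin{equation}\label{Q2}
Q_2\le4\sqrt v\qquad\text{and}\qquad Q_2\le4\sqrt2\,(mv)^{1/4}.
\end{equation}

\emph{Step 4: bounding $Q_1$.} Put $G(x)=\E[\tau-1;\,Z\le x]$. Then $\Gamma\ge1+G$, and $G$ takes the upper value at each jump. Hence
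\[
\E\frac{\tau-1}{\Gamma(Z)^2}\le\int\frac{dG}{(1+G)^2}\le1 .
\]
Since $\E[Z/\tau]\le v$, Cauchy--Schwarz gives $Q_1\le\sqrt{2v}$. With \eqref{Q2}, this yields $a^2\le(4+\sqrt2)^2v\le30v$.

For the finer bound, note that $\E[\Gamma(Z)^{-2};\,Z>x]\le P(x)/\Gamma(x)=p(x)$. Applying Cauchy--Schwarz on $\{Z>x\}$ only, and then \eqref{wald}, we get
\[
Q_1\le\sqrt x+\sqrt{v\,(1+p(x))}\le\sqrt x+\sqrt v+\tfrac12\sqrt{mv/x}.
\]
Take $x=\frac12\sqrt{mv}$. With \eqref{Q2}, this gives $a\le\sqrt v+5\sqrt2\,(mv)^{1/4}$. Let $v\downarrow V$.
\end{proof}

\noindent\textbf{Remark} 4: The rule recruits few clients. For $1\le X\le H$, Cauchy--Schwarz gives $a^2\le m(1+\frac14\ln H)$. Taking $x>H$ in \eqref{exposure} then shows that $\E\tau\le1+\sqrt{1+\frac14\ln H}$.

\subsection{The Price of Information Asymmetry}
\begin{thm}\label{price}
\textit{For every $X$ with values in $[1,H]$,}
\begin{equation}\label{ratios}
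\frac{\E X}{M}\le\frac12\Bigg(1+\sqrt{1+\frac{H-1}{\ln2}}\Bigg),
\qquad
\frac VM\le\Bigg(\sqrt{\frac{\ln H}{2\pi}}+4\Bigg)^2 .
\end{equation}
\textit{Both bounds are asymptotically sharp. For any cost law satisfying Assumption~\ref{as}, with suprema over the law of $\lambda_k$, we have as $H\to\infty$}
\begin{align}
\sup\lim_{K\to\infty}\frac{\C_K^{\rm post}}{\C_K^{\rm com}}
=\sup\lim_{K\to\infty}\frac{\C_K^{\rm tr}}{\C_K^{\rm com}}&=\sqrt{\frac{H}{4\ln2}}+O(1),\label{main1}\\
\sup\lim_{K\to\infty}\frac{\C_K^{\rm asc}}{\C_K^{\rm com}}&=(1+o(1))\,\frac{\ln H}{2\pi}.\label{main2}
\end{align}
\end{thm}
\begin{proof}
Assume $H>1$, since otherwise $X$ is constant. Put $x=\E X-1$ and $\eta=\ln2/(H-1)$. Theorem~\ref{complete} applied to $X-1$, followed by Cauchy--Schwarz, gives $M\ge1+\eta x^2$. The maximum of $(1+x)/(1+\eta x^2)$ is $(1+\sqrt{1+1/\eta})/2$, which is the first bound.

For the second, combine $\sqrt V\le a+\sqrt m$, Proposition~\ref{scales} and $m\le M/\ln2$. This gives
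\[
\sqrt{\frac VM}\le\sqrt{\frac{\ln H}{2\pi}}+\frac{1+4/\sqrt\pi}{\sqrt{\ln2}}\le\sqrt{\frac{\ln H}{2\pi}}+4 .
\]

For sharpness of the first bound, let $X=H$ with probability $q=((H-1)\ln2)^{-1/2}$ and $X=1$ otherwise. Then $\E X\ge\sqrt{(H-1)/\ln2}$, while \eqref{bernup} gives $M\le2+q$. Hence $\E X/M\ge\sqrt{H/(4\ln2)}-O(1)$.

For sharpness of the second, take the truncated Pareto law
\[
p(x)=\min\{1,x^{-1/2}\}\ \text{ for }x<H,\qquad p(x)=0\ \text{ for }x\ge H .
\]
Here $a=1+\frac12\ln H$ and $m=1+\ln H$. Theorem~\ref{clock} gives
\[
\sqrt V\ge a-8(4ma^2)^{1/4}=\big(\tfrac12-o(1)\big)\ln H .
\]
On the other hand, $\ell(t)\le\min\{2\sqrt H,\sqrt{\pi/t},1/t\}$. Splitting at $1/H$ and $1$ gives $\int\ell^2\le\pi\ln H+5$. Splitting at $1/\pi$ gives $\int\ell^2\Phi=\int t\ell^3\le3\pi$. By \eqref{Mup}, $M\le\frac\pi2\ln H+8$. Therefore $V/M\ge(1-o(1))\ln H/(2\pi)$.

It remains to realize these laws in the market. Use $H-1$ in place of $H$ in both examples, which does not change the asymptotics. An error $x\in[1,H-1]$ corresponds to $\lambda_k=\chi_0(x-1)/\vartheta<\lambda$, and $w_k$ is bounded away from zero on this range. Reweighting the desired law by $w_k^{-\alpha}$ thus gives a law of $\lambda_k$ with the required entrant error \eqref{tilt}. Theorems~\ref{limit} and \ref{truth} now give \eqref{main1} and \eqref{main2}.
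\end{proof}

\section{Performance Evaluation}
The range $H=1+\vartheta\lambda\sqrt B/\psi$ is large when data heterogeneity dominates sampling noise. It is below $2$ in the comparison of \cite[Sec.~V-D]{huang}, where the bounds for individual distributions are more informative than the worst case. We evaluate these in closed form; no simulation is involved.

\subsection{Impact of the Attribute Distributions}
Let $\delta>0$. Each limiting cost equals $\gamma_1\kappa_1(\chi_0+\lambda\nu)$, where $\nu$ is the mean, the value $V$ or the value $M$ of the entrant's relative divergence $\lambda_k/\lambda$. Theorem~\ref{complete} bounds $M$ from below. For an upper bound on $V$, stop at the first entrant if it is better than the mean, and otherwise recruit $n$ clients. Letting $n\to\infty$ gives
\begin{equation}\label{simple}
V\le\E\min(X,\E X).
\end{equation}
Table~\ref{values} lists the results for the three settings of \cite[Sec.~V-C]{huang}.

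\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{The quality term $\nu$ of the limiting cost.}\label{values}
\centering
\begin{tabular}{l|c|c|c|c|c}
\hline
Densities of $s_k$ and $\lambda_k$ & $\alpha$ & Entrant's $\lambda_k/\lambda$ & Posted or truthful & Ascending & Complete information\\\hline
Linear increasing & 2 & Beta$(2,3)$ & $2/5$ & $\le0.318$ & $\ge(2\ln2)/7>0.198$\\
Uniform & 1 & Beta$(1,2)$ & $1/3$ & $\le19/81<0.235$ & $\ge(\ln2)/5>0.138$\\
Linear decreasing & 1 & Beta$(1,3)$ & $1/4$ & $\le175/1024<0.171$ & $\ge(\ln2)/7>0.099$\\\hline
\end{tabular}
\end{table}

In each case an ascending reward removes at least $20\%$ of the quality term. More generally, \eqref{simple} shows that $M\le V<\E X$ whenever quality is not constant. The gap between the two scenarios of \cite{huang} then has a strictly positive limit.

\subsection{Impact of Free Data Synthesis}\label{free}
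Free synthesis improves every client's data, but it can raise the server's limiting cost by an arbitrarily large factor. Let $\alpha=1$ and $\lambda\ge2\chi_0$, and let $\lambda_k$ equal $0$ or $\lambda-\chi_0$ with equal probability.

If $\delta>0$, an entrant is of the bad type with probability at most $\chi_0/\lambda$. A posted reward then has limiting cost at most $2c_0$. If $\delta=0$, this probability is at least $(1-\theta)/2$, and the bad type has $X\ge\theta\lambda/(2\chi_0)$. By Theorem~\ref{complete}, even a fully informed server has limiting cost at least
\[
c_0\,\frac{\ln2}{8}\,\theta(1-\theta)^2\,\frac{\lambda}{\chi_0}.
\]
The cause is that synthesis weakens the discount that had kept bad clients out.

\section{Related Work}
The utilities, reward rule and cost function studied here are due to Huang et al.\ \cite{huang}, who give algorithms for the complete-information and posted scenarios and compare them numerically. Other work on FL incentives treats multi-dimensional private information through contracts \cite{ding}, and strategic data generation among competing organizations \cite{nguyen}. Hu, Wainwright and Bates \cite{hu} design procurement auctions for data of unknown quality. Han et al.\ \cite{han} study an ascending uniform quotation with myopic users, and its loss against complete information, for data retention in machine unlearning. Ascending prices are therefore not new. Our contribution concerns their exact value under an average-error objective.

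The stopping problem for $S_n/n$ goes back to Chow and Robbins \cite{chow}. The closest predecessor of Theorem~\ref{price} is Hill's prophet inequality \cite{hill} for maximizing averages of independent nonnegative variables. It gives no ratio bound for minimization. For minimizing a single selected cost, the ratio is unbounded even for i.i.d.\ variables \cite{esfandiari}, and Livanos and Mehta \cite{livanos} obtain distribution-dependent constants. For $n$ i.i.d.\ costs in $[1,H]$, Li and Wu \cite{li} prove the nearly tight ratio $H^{(1-1/n)^n}$, which is refined in \cite{exact}. Azar, Biran and Fiat \cite{azar} allow several selections. In these problems a bad observation can be discarded, whereas here it stays in the average and can only be diluted.

The martingale estimates in Proposition~\ref{ruin} and the threshold property in Theorem~\ref{truth} are classical \cite{asmussen,myerson}. To our knowledge, the bounds in Theorems~\ref{complete}--\ref{price} are new.

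\section{Conclusion}
We determined how far the uniform reward of IMFL-AIGC can be improved in a large market of equal-sized clients satisfying Assumption~\ref{as}. Truthful auctions give no improvement over posting, whose worst-case ratio to complete information is $\sqrt{H/(4\ln2)}+O(1)$. With price-taking clients, an ascending reward achieves $(1+o(1))\ln H/(2\pi)$, which is optimal among ascending rules. Sharp ratios remain open for unequal data sizes and for small markets, where payments and priced synthesis affect the optimum.

\end{document}
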